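# When Does Bayesian Smoothing Preserve the Multitaper Error Bars?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A multitaper estimate with $K$ tapers is customarily assessed through the $\chi^2_{2K}$ law. The log-DBMT estimator of Das and Babadi smooths each sequence of log-eigen-spectra under a Gaussian prior before averaging over tapers, and no longer follows this law. In this paper, we determine when the chi-square law still bounds its fluctuations. We assume independent chi-square eigen-spectra and a fixed prior shared by the tapers. We prove that all interquantile ranges of the estimate, in decibels, are at most those of $\chi^2_{2K}$, for every true spectrogram and every window, if and only if the prior precision matrix has nonpositive off-diagonal entries and nonnegative row sums. The time-invariant first-order prior of log-DBMT qualifies, whereas the second-difference prior does not. The bound is non-asymptotic and is sharp for each qualifying prior. Its proof rests on a result of independent interest: a sum of $K$ independent, identically distributed variables with increasing failure rate is smaller in the star order than the gamma law of shape $K$.

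***Index Terms*—** Multitaper analysis, state-space models, confidence intervals, star order, increasing failure rate

## I. Introduction

Spectral estimates are used to decide whether an oscillation is present or has changed, and such decisions require error bars. A major attraction of the multitaper (MT) method is that it supplies them. In the usual sampling model, the estimate obtained from $K$ tapers is the true spectrum multiplied by a $\chi^2_{2K}/2K$ variable [1], [2]. Its fluctuations in decibels are therefore the same for all spectra.

For non-stationary data, Das and Babadi [3] combined multitapering with state-space models. Their log-DBMT estimator smooths the log-eigen-spectra of each taper across windows, exponentiates the results, and averages them. Its sampling distribution is difficult to assess for three reasons. First, the smoother is nonlinear and is defined only implicitly. Second, the distribution at one window depends on the unknown spectrum at all windows. Third, tapers are averaged on the linear scale, whereas errors are read on the logarithmic scale. Remark 4 of [3] argues for a variance reduction under a Gaussian approximation of the posterior. The bias and variance theorems of that paper concern a different estimator, which smooths the eigen-coefficients linearly.

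Linear state-space filtering of eigen-coefficients is also developed in [4], [5]. Non-asymptotic bounds for the unsmoothed MT estimate are given in [6], bounds for spiking observations in [7], and analyses of log-spectrum smoothers in [8], [9]. To our knowledge, none of these works controls the finite-sample distribution of log-DBMT.

In this paper, we ask which priors guarantee that smoothing never widens the MT error bars, at any confidence level and for any true spectrogram. For independent eigen-spectra and a fixed Gaussian prior common to all tapers, we give a complete answer. The prior must predict each state from the others using nonnegative weights that sum to at most one. For these priors, the classical $F$-test for comparing two independent recordings remains valid after smoothing.

Section II formulates the problem. Section III presents the results, and Section IV contains concluding remarks. The proofs are given in the appendices.

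## II. Preliminaries and Problem Formulation

### A. The Sampling Model and the log-DBMT Estimator

Fix a frequency, and let $\mathbf D=(D_1,\dots,D_N)\in(0,\infty)^N$ be the true spectrum in $N$ windows. We take the sampling model underlying log-DBMT to be exact. That is, the eigen-spectra are

$$\widehat S^{(k)}_n=D_n\,\xi^{(k)}_n,\qquad n=1,\dots,N,\quad k=1,\dots,K, \tag{1}$$

where the $\xi^{(k)}_n$ are independent unit exponential variables. The vector $\mathbf D$ is deterministic and need not resemble a draw from the prior. The MT estimate at window $n$ has the law of $D_nZ_K/K$, where $Z_K\sim\chi^2_{2K}/2$ is gamma distributed with shape $K$.

Fix a symmetric positive definite matrix $\mathbf P$, the prior precision, and a vector $\mathbf b\in\mathbb R^N$. Given data $\mathbf I\in[0,\infty)^N$ from one taper, the posterior density of the log-spectrum $\mathbf s$ is proportional to $e^{-U_{\mathbf I}(\mathbf s)}$, where

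$$U_{\mathbf I}(\mathbf s)=\tfrac12\mathbf s^\top\mathbf P\mathbf s+\mathbf b^\top\mathbf s+\sum_{n=1}^N I_ne^{-s_n}. \tag{2}$$

Let $\widehat{\mathbf s}(\mathbf I)$ be the unique minimizer, and set $M_n(\mathbf I)=e^{\widehat s_n(\mathbf I)}$. The maximum *a posteriori* (MAP) estimates of the tapers are combined as

$$\widehat D_n=\frac1K\sum_{k=1}^K M_n\big(\widehat{\mathbf S}^{(k)}\big). \tag{3}$$

The log-DBMT estimator with time-invariant parameters corresponds to $\mathbf b=\mathbf 1$ and

$$\mathbf s^\top\mathbf P\mathbf s=\frac1r\sum_{n=1}^N(s_n-\theta s_{n-1})^2,\qquad s_0=0,\quad r>0,\quad 0\le\theta\le1. \tag{4}$$

We call $\mathbf P$ *averaging* if $P_{nm}\le0$ for $n\ne m$ and $\mathbf P\mathbf 1\ge\mathbf 0$. Equivalently, the weights $-P_{nm}/P_{nn}$ in the prior regression of $s_n$ on the other states are nonnegative and sum to at most one.

The matrix in (4) is averaging. Indeed, for $N\ge2$ its first, interior and last row sums are $(1-\theta+\theta^2)/r$, $(1-\theta)^2/r$ and $(1-\theta)/r$. The second-difference penalty $\sum_n(s_n-2s_{n-1}+s_{n-2})^2$, with $s_0=s_{-1}=0$ and $N\ge3$, is not averaging because $P_{13}>0$.

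### B. Problem Formulation

Let $Q_X$ denote the left-continuous quantile function of a positive random variable $X$. The *star order* $X\le_*Y$ means that

$$\frac{Q_X(q)}{Q_X(p)}\le\frac{Q_Y(q)}{Q_Y(p)}\qquad\text{for all }0<p<q<1. \tag{5}$$

Thus every interquantile range of $X$, measured in decibels, is at most that of $Y$. Our problem is to find all $\mathbf P$ such that $\widehat D_n\le_*Z_K$ for every $\mathbf D$ and $n$.

The relation $X\le_*Z_K$ is unaffected by rescaling $X$. It also passes to positive limits in distribution, because quantile functions converge at continuity points and are left-continuous.

### C. Connection to Existing Literature

A positive variable $X$ has *increasing failure rate* (IFR) if $\Pr(X>t)$ is log-concave in $t$. Every IFR variable satisfies $X\le_*Z_1$, and sums of independent IFR variables are IFR [10]. Likewise, the S-inequality of Nayar and Tkocz [11] compares monotone homogeneous functions of independent exponentials with $Z_1$. For an estimate such as (3), these results offer only two degrees of freedom, whatever the value of $K$.

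Barlow and Proschan obtained pointwise gamma bounds for the distribution function of an IFR sum, and studied the total time on test of IFR samples [12], [13]. Those bounds do not give the comparison (5). Star-order and single-crossing results are known for weighted sums of gamma variables [14], [15]. We have not found a star-order comparison with $Z_K$ for general IFR summands, which is what Theorem 4 below provides.

## III. Theoretical Analysis

### A. The Chi-Square Bound and Its Converse

**Theorem 1.** *Assume (1), and let $\mathbf P$ be positive definite and averaging. Then, for all $N$, $K$, $\mathbf b$, $\mathbf D$ and $n$,*

$$\widehat D_n\le_*Z_K .$$

*The same holds if $M_n(\mathbf I)$ in (3) is replaced by either of the exact posterior quantities $\mathbb E[e^{s_n}\mid\mathbf I]$ or $\exp\mathbb E[s_n\mid\mathbf I]$.*

**Corollary 2.** *Under the assumptions of Theorem 1, the following hold.*

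*(a) $\operatorname{Var}(\log\widehat D_n)\le\operatorname{Var}(\log Z_K)=\sum_{j\ge K}j^{-2}$.*

*(b) Let $\widehat D_n'$ be computed in the same way from an independent recording with the same $\mathbf D$. Then, for $c\ge1$,*

$$\Pr(\widehat D_n/\widehat D_n'>c)\le\Pr(\mathsf F_{2K,2K}>c),$$

*where $\mathsf F_{2K,2K}$ has the $F$-distribution with $2K$ and $2K$ degrees of freedom.*

*(c) For $0<p\le\frac12\le q<1$, the chi-square interval*

$$\big[K\widehat D_n/Q_{Z_K}(q),\ K\widehat D_n/Q_{Z_K}(p)\big]$$

*contains $D_n^\circ:=K\,Q_{\widehat D_n}(\frac12)/Q_{Z_K}(\frac12)$ with probability at least $q-p$.*

**Theorem 3.** *Assume (1). Fix any positive definite $\mathbf P$, any $\mathbf b$ and any $K$, and consider the MAP estimate (3).*

*(a) Let $\mathbf v=A\mathbf P^{-1}\mathbf 1$ and $D_m=Ae^{v_m}$ for $m=1,\dots,N$. As $A\to\infty$, the variable $Ke^{-v_n}\widehat D_n$ converges in distribution to $Z_K$ for every $n$. Moreover, for each taper, the inverse Hessian of (2) at its minimizer tends to zero almost surely.*

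*(b) If $\mathbf P$ is not averaging, then $\widehat D_n\le_*Z_K$ fails for some $\mathbf D$ and $n$.*

Theorem 1 is proved by showing that $M_n$ is concave, so that the terms of (3) are IFR, and then applying the following result.

**Theorem 4.** *If $X_1,\dots,X_K$ are independent, identically distributed, positive and IFR, then*

$$X_1+\dots+X_K\le_*Z_K .$$

Appendix A proves Theorems 1 and 3 and Corollary 2. Appendices B and C prove Theorem 4.

### B. Implications

***Remark 1.*** By Theorem 3(a) and Fatou's lemma, the supremum of $\operatorname{Var}(\log\widehat D_n)$ over $\mathbf D$ equals the MT value for every averaging prior, however strong. For $K=3$, as used in [3], the worst-case standard deviation is $2.73$ dB. A comparison with $Z_1$ would give $5.57$ dB.

***Remark 2.*** Theorem 1 concerns fluctuations and does not bound the bias. The target $D_n^\circ$ equals $D_n$ for the MT estimate, but in general it includes the smoothing bias. The test in Corollary 2(b) requires no bias correction, since under its null hypothesis both recordings have the same bias.

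***Remark 3.*** Intervals based on the posterior curvature at the MAP estimate have no such uniform guarantee. Along the spectra of Theorem 3(a), their width in decibels tends to zero while the estimate retains the full chi-square spread. Their probability of covering any deterministic target therefore tends to zero. These spectra are atypical under the prior, so there is no conflict with Bayesian calibration.

***Remark 4.*** Sharing the prior across tapers matters. If taper $k$ uses precision $c_k\mathbf P$ with $c_k>0$, the proof of Theorem 3(a) gives the limit $\sum_k\xi_n^{(k)}/c_k$. This equals $\sum_k\xi_n^{(k)}$ times an independent factor, which is non-constant unless the $c_k$ agree. Its logarithm then has variance greater than $\operatorname{Var}(\log Z_K)$, so the ordering fails. The same example shows that Theorem 4 requires identical distributions.

## IV. Concluding Remarks

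Under the independent chi-square model, averaging priors are exactly the Gaussian priors for which log-DBMT is never more dispersed than the MT estimate. For each of them, the MT law is the exact worst case.

The analysis treats the parameters as fixed, as does the theory in [3]. Shared parameters fitted on independent data are covered by conditioning. We do not cover parameters fitted on the same data, dependent windows, or the recursive Gaussian approximation used for computation in [3]. We also leave open whether the IFR assumption in Theorem 4 can be weakened to $X_1\le_*Z_1$.

## Appendix A: Proofs of Theorems 1 and 3 and Corollary 2

Products, exponentials, logarithms and inequalities of vectors are taken componentwise.

### A. Concavity of the Smoother

**Proposition 5.** *If $\mathbf P$ is positive definite and averaging, each of the three versions of $M_n$ in Theorem 1 is concave on $[0,\infty)^N$.*

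*Proof.* We have $\nabla U_{\mathbf I}(\mathbf s)=e^{-\mathbf s}(\mathcal H(e^{\mathbf s})-\mathbf I)$, where

$$\mathcal H_n(\mathbf S)=b_nS_n+(\mathbf P\mathbf 1)_nS_n\log S_n+\sum_{m\ne n}|P_{nm}|\,S_n\log\frac{S_n}{S_m}.$$

Each $\mathcal H_n$ is convex, because $u\log u$ and $u\log(u/v)$ are convex.

Let $\mathbf I=(1-\tau)\mathbf I^0+\tau\mathbf I^1$ with $0<\tau<1$. For any $\mathbf s^0,\mathbf s^1$, put $\bar{\mathbf s}=\log((1-\tau)e^{\mathbf s^0}+\tau e^{\mathbf s^1})$. Convexity gives

$$\nabla U_{\mathbf I}(\bar{\mathbf s})\le e^{-\bar{\mathbf s}}\Big[(1-\tau)e^{\mathbf s^0}\nabla U_{\mathbf I^0}(\mathbf s^0)+\tau e^{\mathbf s^1}\nabla U_{\mathbf I^1}(\mathbf s^1)\Big]. \tag{6}$$

Next, for any $\mathbf s$, let $\boldsymbol\epsilon=(\bar{\mathbf s}-\mathbf s)_+$. Since $\mathbf P$ has nonpositive off-diagonal entries and $-I_ne^{-s_n}$ is nondecreasing in $s_n$,

$$\boldsymbol\epsilon^\top\big(\nabla U_{\mathbf I}(\bar{\mathbf s})-\nabla U_{\mathbf I}(\mathbf s)\big)\ge\boldsymbol\epsilon^\top\mathbf P\boldsymbol\epsilon. \tag{7}$$

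For the MAP estimate, take $\mathbf s^0,\mathbf s^1,\mathbf s$ to be the minimizers for $\mathbf I^0,\mathbf I^1,\mathbf I$. The right side of (6) vanishes, so (7) forces $\boldsymbol\epsilon=\mathbf 0$. Hence $\bar{\mathbf s}\le\mathbf s$, which is the required concavity.

For the posterior means, let $\mathbf s^0,\mathbf s^1,\mathbf s$ instead solve $d\mathbf s=-\nabla U\,dt+\sqrt2\,d\mathbf B$ for the three respective potentials. Start them at zero and use the same Brownian motion. The potentials are smooth and strongly convex, so these diffusions do not explode and converge in law to the corresponding posteriors [16].

The path $\bar{\mathbf s}-\sqrt2\mathbf B$ is continuously differentiable, and its derivative is minus the right side of (6). By (6) and (7), $\frac{d}{dt}\|\boldsymbol\epsilon\|^2\le0$. Thus $\bar{\mathbf s}\le\mathbf s$ at all times. A subsequential weak limit as $t\to\infty$ yields a coupling of the three posteriors in which

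$$e^{s_n}\ge(1-\tau)e^{s_n^0}+\tau e^{s_n^1}\quad\text{almost surely}.$$

Taking expectations proves concavity of $\mathbb E[e^{s_n}\mid\mathbf I]$. Taking logarithms first, and applying Jensen's inequality to the convex function $\log((1-\tau)e^u+\tau e^v)$, proves concavity of $\exp\mathbb E[s_n\mid\mathbf I]$. ∎

### B. Proof of Theorem 1

By Proposition 5, the set $\{(\mathbf I,t):M_n(\mathbf I)>t\}$ is convex. The vector $\widehat{\mathbf S}^{(k)}$ has a log-concave density. Prékopa's theorem [17], which states that marginals of log-concave functions are log-concave, shows that $\Pr(M_n(\widehat{\mathbf S}^{(k)})>t)$ is log-concave in $t$. The terms of (3) are therefore positive, independent, identically distributed and IFR. Theorem 4 applies. ∎

### C. Proof of Corollary 2

By (5), the quantile coupling gives $\log\widehat D_n=\varphi(\log Z_K)$ with $\varphi$ nondecreasing and 1-Lipschitz. For two independent copies,

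$$(\log\widehat D_n-\log\widehat D_n')_+\le(\log Z_K-\log Z_K')_+ .$$

This proves (b). Squaring and taking expectations proves (a). In the same coupling, $K\widehat D_n/D_n^\circ$ lies between $Z_K$ and the median of $Z_K$, which proves (c). ∎

### D. Proof of Theorem 3

(a) Fix a taper and substitute $\mathbf s=\mathbf v+\boldsymbol\zeta$ in (2). Up to an additive constant, $U/A$ becomes

$$\sum_m\big(\zeta_m+\xi_me^{-\zeta_m}\big)+\frac1A\Big(\tfrac12\boldsymbol\zeta^\top\mathbf P\boldsymbol\zeta+\mathbf b^\top\boldsymbol\zeta\Big).$$

The first term is coercive and has the unique minimizer $\log\boldsymbol\xi$. The quadratic expression in parentheses is bounded below. Comparing values at the minimizer $\widehat{\boldsymbol\zeta}$ and at $\log\boldsymbol\xi$ therefore gives

$$\widehat{\boldsymbol\zeta}=\widehat{\mathbf s}-\mathbf v\longrightarrow\log\boldsymbol\xi\quad\text{almost surely}. \tag{8}$$

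Thus $Ke^{-v_n}\widehat D_n\to\sum_k\xi_n^{(k)}$. The Hessian of (2) at its minimizer is $\mathbf P+A\operatorname{diag}(\boldsymbol\xi e^{-\widehat{\boldsymbol\zeta}})$, whose inverse tends to zero.

(b) Suppose the ordering holds for all $\mathbf D$ and $n$. We may assume $N\ge2$. Fix $n$. Since $\widehat{\mathbf s}(\mathbf I)$ is continuous on $[0,\infty)^N$, the ordering persists when $D_n=0$. In that case,

$$\widehat s_n=\sum_{m\ne n}w_m\widehat s_m-\frac{b_n}{P_{nn}},\qquad w_m=-\frac{P_{nm}}{P_{nn}}.$$

The other coordinates minimize a function of the form (2), whose matrix is a positive definite Schur complement of $\mathbf P$. Applying (8) to this reduced problem shows that $Y_1+\dots+Y_K\le_*Z_K$, where

$$Y_k=\prod_{m\ne n}\big(\xi_m^{(k)}\big)^{w_m}.$$

Above the median, the quantiles of this sum are then at most a constant times those of $Z_K$. Hence $\mathbb EY_1^j\le C^j(1+\mathbb EZ_K^j)$ for some constant $C$, and

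$$\log\mathbb EY_1^j\le(1+o(1))\,j\log j\qquad(j\to\infty).$$

A negative $w_m$ would make these moments infinite for large $j$, so all $w_m\ge0$. Stirling's formula now gives

$$\log\mathbb EY_1^j=\sum_{m\ne n}\log\Gamma(1+jw_m)=\Big(\sum_{m\ne n}w_m+o(1)\Big)j\log j .$$

Thus $\sum_{m\ne n}w_m\le1$. Since $n$ was arbitrary, $\mathbf P$ is averaging. ∎

## Appendix B: Proof of Theorem 4

We let all the summands age simultaneously, as in the total time on test construction [13], and propagate three inequalities along the resulting flow.

### A. Reduction to Three Inequalities

Let $g_k(v)=v^{k-1}e^{-v}/(k-1)!$, let $G_k$ be its distribution function, and put $G_0=1$ and $\bar G_k=1-G_k$. We use the identities

$$g_k=G_{k-1}-G_k,\qquad(vg_k)'=(k-v)g_k,$$

and, for $k\ge2$,

$$vg_{k-1}=(k-1)g_k,\qquad g_k'=g_{k-1}-g_k.$$

Call a failure rate $h:[0,\infty)\to(0,\infty)$ *regular* if it is smooth, bounded and nondecreasing. For an age $x\ge0$, let $F_k(t;x)$ and $f_k(t;x)$ be the distribution function and density of a sum of $k$ independent variables with survival function $\exp(-\int_x^{x+t}h)$. Put $F_0=1$. For $t>0$, define

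$$p_k=F_{k-1}-F_k,\qquad d_k=\frac{f_k}{h(x)}-p_k,\qquad y_k=G_k^{-1}(F_k),$$

$$\Delta_k=p_k-g_k(y_k),\qquad W_k=tf_k-y_kg_k(y_k).$$

Then $\Delta_1=0$, and we set $\Psi_1=0$. For $k\ge2$ we have the first formula below, and the second defines $\Psi_k$:

$$\Delta_k=\int_{y_k}^{y_{k-1}}g_{k-1}(v)\,dv,\qquad\Psi_k=\int_{y_k}^{y_{k-1}}(v-y_k)g_{k-1}(v)\,dv\ \ge0. \tag{9}$$

**Proposition 6.** *For every regular $h$ and all $k\ge1$, $t>0$ and $x\ge0$,*

$$\Delta_k\ge0,\qquad d_k\ge\Psi_k,\qquad W_k\ge0 .$$

This implies Theorem 4. Indeed, $W_K=g_K(y_K)(t\,\partial_ty_K-y_K)$, so $y_K(t;0)/t$ is nondecreasing. That is the required ordering when the failure rate is regular.

For a general IFR law, let $h$ be the right derivative of the convex function $-\log\Pr(X>t)$, taken to be $+\infty$ from the right endpoint of the support onward. Mollifying $\min(h,j)+1/j$ at scale $j^{-2}$ gives regular failure rates whose laws converge weakly to that of $X$. Their $K$-fold convolutions also converge, and the ordering passes to the limit.

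### B. Transport Equations

We prove Proposition 6 by induction on $k$. For $k=1$, monotonicity of $h$ gives

$$d_1=\Big(\frac{h(x+t)}{h(x)}-1\Big)p_1\ge0,\qquad W_1=\Big(t\,h(x+t)-\int_x^{x+t}h\Big)p_1\ge0 .$$

Let $k\ge2$, and assume the proposition for $k-1$ and all regular $h$. By shifting $h$, it suffices to treat a point $(t,x)=(T,0)$. All quantities at this point are continuous under uniform approximation of $h$. We may therefore assume that $h$ is constant near $T/k$.

Direct differentiation gives $\partial_xF_1=f_1-h(x)(1-F_1)$. Differentiating the $j$-fold convolution then gives

$$\partial_xF_j=j\big(f_j-h(x)p_j\big)=j\,h(x)\,d_j .$$

We work on the line $x=(T-t)/k$, $0<t\le T$, and use the operator

$$\mathcal D=\frac1{h(x)}\Big(\partial_t-\frac1k\partial_x\Big).$$

It is a positive multiple of the derivative along this line, and it commutes with $\partial_t$. Consequently,

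$$\mathcal DF_k=p_k,\qquad\mathcal DF_{k-1}=p_{k-1}+\frac{d_{k-1}}k,\qquad\mathcal Df_k=f_{k-1}-f_k. \tag{10}$$

Since $h$ is nondecreasing, $\mathcal D(1/h)\ge0$. Together with (10), this yields

$$(\mathcal D+1)d_k\ge\frac{k-1}{k}\,d_{k-1}. \tag{11}$$

Abbreviate $y=y_k$, $z=y_{k-1}$, $\delta=z-y$, $\Delta=\Delta_k$ and $\Psi=\Psi_k$. From (10),

$$\mathcal Dy=\frac{p_k}{g_k(y)}=1+\frac{\Delta}{g_k(y)}. \tag{12}$$

Integrating $(vg_{k-1})'=(k-1-v)g_{k-1}$ from $y$ to $z$ gives

$$\Psi=(k-1)p_k-zg_{k-1}(z)-y\Delta. \tag{13}$$

Choose $t_0\in(0,T)$ so small that $h$ is constant on $[x,x+t_0]$ for $x=(T-t_0)/k$. At this point of the line, $F_j$ and $f_j$ agree with those of exponential summands. Hence

$$y=z,\qquad\Delta=d_k=\Psi=W_k=0\qquad\text{at }t=t_0. \tag{14}$$

On the segment $t_0\le t\le T$, all these functions are smooth, and $y,z$ stay in a compact subset of $(0,\infty)$.

### C. Proof That $\Delta_k\ge0$

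The induction hypothesis gives $d_{k-1}\ge0$ and $p_{k-1}\ge g_{k-1}(z)$. Since $\Delta=F_{k-1}-G_{k-1}(y)$, equations (10) and (12) give

$$\mathcal D\Delta\ge g_{k-1}(z)-g_{k-1}(y)-\frac{k-1}{y}\Delta\ge-C|\Delta|$$

for some constant $C$. The last step holds because, by (9), $|z-y|$ is bounded by a constant times $|\Delta|$ on the segment. Grönwall's inequality and (14) give $\Delta\ge0$. In particular, $\delta\ge0$.

### D. Proof That $d_k\ge\Psi_k$

Introduce a second comparison function,

$$\Phi=(k-1)p_k-y\bar G_{k-1}(y).$$

We show that $d_k\ge\max(\Psi,\Phi)$. At $t_0$ we have $\Phi=-y\bar G_{k-2}(y)\le0$, so the claim holds there. Almost everywhere, the derivative of the Lipschitz function $\max(\Psi,\Phi)$ is that of a branch attaining the maximum. By an integrating factor, it suffices to prove the following two inequalities.

*Case 1: if $\Phi\ge\Psi$, then $(\mathcal D+1)(d_k-\Phi)\ge0$.*

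Equations (10) and (12) give

$$\mathcal D\Phi=(k-1)p_{k-1}+\frac{k-1}kd_{k-1}-\frac{\bar G_{k-1}(y)\,p_k}{g_k(y)}.$$

Using (11) and $p_{k-1}+p_k=F_{k-2}-F_k\le\bar G_k(y)$, we obtain

$$(\mathcal D+1)(d_k-\Phi)\ge\frac{\bar G_{k-1}(y)\,p_k}{g_k(y)}-\Big[(k-1)\bar G_k(y)-y\bar G_{k-1}(y)\Big].$$

Since $\Phi\ge\Psi\ge0$, the first term is at least $\bar G_{k-1}(y)^2/g_{k-1}(y)$. The bracket equals $\int_y^\infty\bar G_{k-1}(v)\,dv$. Bounding the concave function $\log\bar G_{k-1}$ by its tangent at $y$ shows that this integral is at most $\bar G_{k-1}(y)^2/g_{k-1}(y)$. This settles Case 1.

*Case 2: if $\Psi>\Phi$, then $(\mathcal D+1)(d_k-\Psi)\ge0$.*

We have $z\bar G_{k-2}(z)\le(k-2)\bar G_{k-1}(z)$. Both sides vanish for $k=2$, and for $k\ge3$ the right side equals $\int_z^\infty vg_{k-2}(v)\,dv$. By (13),

$$0<\Psi-\Phi=z\bar G_{k-2}(z)-\delta\bar G_{k-1}(z)\le(k-2-\delta)\bar G_{k-1}(z).$$

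Thus $k\ge3$ and $0\le\delta<k-2$. Put $\rho=(k-1-\delta)/k>0$.

Differentiating (9) gives $\mathcal D\Psi=\delta\,\mathcal DF_{k-1}-\Delta\,\mathcal Dy$. Using (10)–(12) and $p_{k-1}=g_{k-1}(z)+\Delta_{k-1}$, we obtain

$$(\mathcal D+1)(d_k-\Psi)\ge\frac{\Delta^2}{g_k(y)}-\big[\delta g_{k-1}(z)-\Delta+\Psi\big]-\big[\delta\Delta_{k-1}-\rho\,d_{k-1}\big]. \tag{15}$$

By integration by parts and $g_{k-1}'+g_{k-1}=g_{k-2}$, the first bracket equals

$$\int_y^z(v-y)g_{k-2}(v)\,dv .$$

By the induction hypothesis, $y_{k-2}\ge z$ and $d_{k-1}\ge\Psi_{k-1}$. The second bracket is therefore at most

$$\int_z^{y_{k-2}}\big(\delta-\rho(v-z)\big)g_{k-2}(v)\,dv\le\int_z^{z+\delta/\rho}\big(\delta-\rho(v-z)\big)g_{k-2}(v)\,dv .$$

Proposition 7 in Appendix C now shows that the right side of (15) is nonnegative. This settles Case 2.

### E. Proof That $W_k\ge0$

From (10) and (12),

$$\mathcal DW_k=\frac{f_k}{h(x)}+t(f_{k-1}-f_k)-(k-y)p_k .$$

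Adding $W_k$ and using (13), we find

$$(\mathcal D+1)W_k=d_k+tf_{k-1}-(k-1)p_k+y\Delta=(d_k-\Psi)+W_{k-1}\ge0 .$$

With (14), this gives $W_k\ge0$ at $t=T$. The induction is complete, which proves Proposition 6 and Theorem 4. ∎

## Appendix C: An Inequality for Gamma Densities

**Proposition 7.** *Let $k\ge3$ be an integer, $y>0$ and $0\le\delta<k-1$. Put $z=y+\delta$ and $\rho=(k-1-\delta)/k$. Then*

$$\int_y^z(v-y)g_{k-2}(v)\,dv+\int_z^{z+\delta/\rho}\big(\delta-\rho(v-z)\big)g_{k-2}(v)\,dv\le\frac1{g_k(y)}\Big(\int_y^zg_{k-1}(v)\,dv\Big)^2 .$$

*Proof.* Both sides vanish at $\delta=0$. For fixed $y$, their derivatives in $\delta$ are, respectively,

$$2\int_0^{\delta/\rho}\Big(1+\frac{w-\delta-1}{2k}\Big)g_{k-2}(z+w)\,dw\qquad\text{and}\qquad2\int_0^\delta\frac{g_{k-1}(z)\,g_{k-1}(y+a)}{g_k(y)}\,da .$$

In the first integral, substitute $w=\lambda a$, where

$$\kappa=k-1-a,\qquad\lambda=\frac k\kappa,\qquad\frac{dw}{da}=\frac{k(k-1)}{\kappa^2}.$$

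Both integrals now run over $0\le a\le\delta$. With $\eta=w-a=a(1+a)/\kappa$, the ratio of their integrands is

$$R=\Big(1+\frac{w-\delta-1}{2k}\Big)\frac{k(k-2)}{\kappa^2}\Big(1+\frac wz\Big)^{k-3}\,\frac yz\,\Big(\frac y{y+a}\Big)^{k-2}e^{-\eta}>0.$$

It suffices to show that $R\le1$. Set $u=a/(y+a)$ and

$$V=\log\big[(1+\lambda u)^{k-3}(1-u)^{k-1}\big].$$

Since $\delta\ge a$ and $k(k-2)\le(k-1)^2$,

$$\log R\le\frac{\eta-1}{2k}+2\log\frac{k-1}{\kappa}-\eta+V. \tag{16}$$

By the Cauchy–Schwarz inequality and $k\ge3$,

$$\kappa\,\frac{\eta-1}{2k}=\frac{(a+1)^2}{2k}-\frac12\le\frac{a^2}{k-1}+\frac1{k+1}-\frac12\le\frac{a^2}{k-1}-\frac14 .$$

The inequality $2\log c\le c-1/c$, valid for $c\ge1$, gives

$$2\kappa\log\frac{k-1}\kappa\le2a-\frac{a^2}{k-1}.$$

Substituting these bounds and $\kappa\eta=a+a^2$ in (16), we obtain

$$\kappa\log R\le-\big(a-\tfrac12\big)^2+\kappa V. \tag{17}$$

Finally, apply $\log c\le c-1$ to $(1+\lambda u)(1-u)$ and to $1-u$. This gives

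$$\kappa V\le\kappa\Big[(k-3)\big((\lambda-1)u-\lambda u^2\big)-2u\Big]=\big((k-1)a-k-1\big)u-k(k-3)u^2 .$$

If $k=3$ or $a\le1$, then $V\le0$. If $k\ge4$ and $a>1$, we bound the coefficient of $u$ by $(k-1)(a-1)$ and maximize over $u$:

$$\kappa V\le\frac{(k-1)^2(a-1)^2}{4k(k-3)}\le(a-1)^2\le\big(a-\tfrac12\big)^2 .$$

In all cases, (17) gives $R\le1$. ∎
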